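# Difficult Concave Minimization Problems on Every Nondegenerate Polytope with Many Vertices

Claude

*Autonomous unpublished manuscript*

*We ask how many evaluations of a smooth concave function and its derivatives are needed to find one local minimum over a polytope that is known in advance. For every nondegenerate polytope with $m$ constraints and $N$ vertices, we construct functions with exactly one local minimum on which any randomized algorithm needs at least $N^{c/\log\log m}-m$ evaluations, where $c>0$ is an absolute constant. The factor $\log\log m$ is the right one: there are nondegenerate polytopes with $m^{c\log\log m}$ vertices on which $m^3$ function values always suffice. Both facts follow from a theorem that determines, up to a constant factor in the exponent, how many vertices a nondegenerate polytope can have when its graph has small cuts.*

---

SINCE THE WORK of Tui [1964], methods for the problem

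$$(P)\qquad \text{minimize}_{x\in\Omega}\ f(x),\qquad \Omega=\{x\in R^n: a_j^Tx\le b_j,\ j=1,\dots,m\},$$

with $f$ concave, have commonly used local minimization as a subroutine. We assume that $\Omega$ is bounded and has dimension $n\ge2$. It is *nondegenerate* (simple) if exactly $n$ constraints are active at each of its $N$ vertices.

Kalantari [1985] showed that difficult instances of (P) do not require a special feasible region. On any polytope, a smooth concave function can have a strong local minimum at every vertex, so global minimization may amount to vertex enumeration. Local minimization is trivial in those instances. This raises the question of whether a large number of vertices forces even the local problem to be difficult, or whether some large polytopes are always easy to search.

We answer this question for nondegenerate polytopes, measuring difficulty by the number of evaluations of $f$ and its derivatives. The following are special cases of our result.

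- If $N\ge 2^{\varepsilon m}$ for a fixed $\varepsilon>0$, the number of evaluations must be exponential in $m$, even when $f$ is known to have only one local minimum.
- If a polynomial in $m$ evaluations suffice, then $N\le m^{O(\log\log m)}$, and this order is attained.
- For each fixed $0<\varepsilon<1$, there are polytopes with $N\ge2^{m^{1-\varepsilon}}$ on which $N^{o(1)}$ evaluations suffice.

Earlier hardness results for local minimization use particular feasible regions and objectives that are not concave. See Vavasis [1993] for the black-box model, and Ahmadi and Zhang [2022] for quadratic programs. For functions on the nodes of a graph, Aldous [1983] and Aaronson [2006] proved exponential bounds on the hypercube. Llewellyn, Tovey and Trick [1989], Santha and Szegedy [2004], and Brânzei, Choo and Recker [2023] treated general graphs in terms of separators and congestion.

To apply such ideas to an arbitrary polytope, one must know that its graph is hard to cut. The closest result that we know is due to Kalai [1991], who used face-number theory to prove an expansion property for duals of neighborly polytopes. These have the largest possible number of vertices. Loiskekoski and Ziegler [2017] constructed particular simple polytopes without small separators. Our bound applies to every simple polytope and uses only $m$ and $N$.

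Section 1 states the results. Section 2 constructs the difficult functions, Section 3 bounds the number of vertices in terms of cuts, and Section 4 shows that the bound is sharp. Section 5 gives a weaker bound, without the nondegeneracy assumption, for polytopes in the unit hypercube.

## 1. THE MAIN RESULT

Logarithms are to base 2, and $c$ and $C$ denote positive absolute constants whose values may change. Let $V$ be the vertex set of $\Omega$, so that $N=|V|\le 2^m$. Put

$$\Lambda(m,\ell)=\ell\,\log\log(4+m/\ell).$$

An *evaluation* at a point $x\in R^n$, feasible or not, returns $f(x)$ and the partial derivatives of $f$ of all orders at $x$. Algorithms know $\Omega$, may be randomized, and may do unlimited computation. Let $E(\Omega)$ be the least number of evaluations with which some algorithm finds a local minimum of (P), with probability at least $1/2$, for every $C^\infty$ concave $f:R^n\to R$.

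**THEOREM 1.**

(i) *If $\Omega$ is nondegenerate and $\ell=\log(m+E(\Omega))$, then $\log N\le C\Lambda(m,\ell)$. In particular, $E(\Omega)\ge N^{c/\log\log m}-m$. The same holds if the algorithm need only handle strictly concave functions with exactly one local minimum on $\Omega$.*

(ii) *If $m\ge16$ and $3\log m\le\ell\le m$, there is a nondegenerate polytope with at most $m$ constraints and $\log N\ge c\Lambda(m,\ell)$ on which a deterministic algorithm finds a local minimum of any concave function from at most $2^\ell$ function values.*

The proof passes through a parameter of the graph of $\Omega$. For $X\subseteq V$, let $\delta(X)$ be the set of edges with exactly one end in $X$. Say that $X$ *balances* $W\subseteq V$ if $|W|/3\le|W\cap X|\le2|W|/3$. The *width* $w$ of $\Omega$ is the least integer such that every $W$ with $|W|\ge2$ is balanced by some $X$ with $|\delta(X)|\le w$.

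**THEOREM 2.** *If $\Omega$ is nondegenerate, then*

$$c\sqrt w/m-2\ \le\ E(\Omega)\ \le\ 4mw+1 .$$

*The lower bound holds for strictly concave functions with exactly one local minimum. The upper bound is achieved deterministically, for any concave function, from function values alone.*

**THEOREM 3.**

(i) *If $\Omega$ is nondegenerate and $\ell$ is an integer with $2^\ell\ge\max(m,w)$, then $\log N\le96\,\Lambda(m,\ell)$.*

(ii) *If $m\ge16$ and $\log m\le\ell\le m$, there is a nondegenerate polytope with at most $m$ constraints, $w\le2^\ell$, and $\log N\ge c\Lambda(m,\ell)$.*

*Proof of Theorem 1.* (i): By Theorem 2, $w\le Cm^2(E(\Omega)+2)^2$. Hence Theorem 3(i) applies with an integer $\ell'$ between $\ell$ and $C\ell$, and $\Lambda(m,\ell')\le C\Lambda(m,\ell)$.

(ii): Apply Theorem 3(ii) with $\ell/3$ in place of $\ell$, and then Theorem 2. We have $\Lambda(m,\ell/3)\ge\Lambda(m,\ell)/3$ and $4m2^{\ell/3}+1\le2^\ell$. ∎

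## 2. THE CONSTRUCTION METHOD

We prove Theorem 2 by hiding a walk along the edges of $\Omega$ inside a concave function. Lemmas 1 and 2 do not assume nondegeneracy.

Fix a vertex $u_0$ and a positive integer $t^*$. A *labeled walk* is a walk along edges, starting at $u_0$, whose steps carry strictly increasing labels from $\{1,\dots,t^*\}$.

**LEMMA 1.** *There are sets $Z(x)\subseteq V$ for $x\in R^n$, with $|Z(x)|\le2$ and with $v\in Z(v)$ for $v\in V$, and for each labeled walk $\Gamma$ there is a strictly concave $C^\infty$ function $f_\Gamma$, such that:*

(i) *the last vertex of $\Gamma$ is the only local minimum of $f_\Gamma$ on $\Omega$;*

(ii) *an evaluation of $f_\Gamma$ at $x$ depends only on the labeled steps of $\Gamma$ that have an end in $Z(x)$.*

*Proof.* Choose $\rho>0$ so that disjoint faces of $\Omega$ are more than $4\rho$ apart. Let $g_0$ be an affine function with values in $[0,1]$ on $\Omega$ whose only maximizer on $\Omega$ is $u_0$.

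For a directed edge $e=(u,u')$, let $p_e$ be affine with $p_e(u)=0$ and $p_e(u')=1$. Let $s_e$ be affine, zero on $e$, and positive on the rest of $\Omega$. For $1\le t\le t^*$, define

$$g_{e,t}=2t+p_e-\mu s_e,\qquad G_0(x)=g_0(x)+M\max\{0,\operatorname{dist}(x,\Omega)-\eta\}.$$

We claim that $\mu,\eta,M>0$ can be chosen so that, for all $e$ and $t$,

$$g_{e,t}(x)<G_0(x)\quad\text{whenever } \operatorname{dist}(x,e)\ge\rho. \tag{1}$$

By compactness, a large $\mu$ gives $g_{e,t}\le g_0-1$ at all points of $\Omega$ at distance at least $\rho/2$ from $e$. Let $A\ge1$ bound the Lipschitz constants of all the functions $g_{e,t}-g_0$, and also their values on $\Omega$. Put $\eta=\min\{\rho/4,1/(4A)\}$ and $M=2A+A/\eta$.

Let $\operatorname{dist}(x,e)\ge\rho$ and $r=\operatorname{dist}(x,\Omega)$. If $r\le2\eta$, comparison with the nearest point of $\Omega$ gives $g_{e,t}(x)-g_0(x)\le-1+2\eta A<0$. If $r>2\eta$, then

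$$g_{e,t}(x)-g_0(x)\le A+Ar<Mr/2<M(r-\eta).$$

This proves (1).

Let $G$ be the maximum of $G_0$ and the functions $g_{e,t}$ belonging to the labeled steps of $\Gamma$. It is convex. Near a vertex $v$ that lies on no step, $G=g_0$. Near any other vertex $v$, $G$ equals the function $g_{e,t}$ of the last step that touches $v$. That step leaves $v$, unless $v$ is the last vertex of $\Gamma$. Thus $G$ is affine near each vertex, and it has a feasible direction of strict increase at every vertex except possibly the last vertex of $\Gamma$.

Convolve $G$ with a symmetric $C^\infty$ probability density supported in a ball of radius less than $\rho$. Take the radius so small that $G$ is unchanged near the vertices. Add $\varepsilon\|x\|^2$, with $\varepsilon>0$ small enough to preserve the directions of increase, and let $f_\Gamma$ be the negative of the result. There are finitely many labeled walks, so one density and one $\varepsilon$ serve for all of them.

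(i): Since $f_\Gamma$ is strictly concave, its local minima are vertices. A minimum exists, and every vertex other than the last has a descent direction.

(ii): By (1), the function $f_\Gamma$ near $x$ depends only on the steps whose edges come within $2\rho$ of $x$. Any two edges of $\Omega$ that come this close to $x$ meet. Let $Z(x)$ consist of the ends of one such edge, or be empty if there is none. If $x$ is a vertex, every such edge contains it. ∎

The next lemma uses random paths between random milestones. This idea comes from the work on graphs cited above; see especially Brânzei, Choo and Recker [2023].

**LEMMA 2.** *Let $W\subseteq V$ be nonempty, and for $u,u'\in W$ let $\Pi(u,u')$ be a random simple path from $u$ to $u'$. Suppose that, when $u$ and $u'$ are independent and uniform in $W$, each vertex lies on $\Pi(u,u')$ with probability at most $p$. Then $E(\Omega)\ge(2p)^{-1/2}-2$, even for the functions of Lemma 1.*

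*Proof.* Suppose that $Q$ evaluations suffice, and put $R=Q+2$. Fix $u_0\in W$, and draw $u_1,\dots,u_R$ independently and uniformly from $W$. Draw the paths $\Pi_i=\Pi(u_{i-1},u_i)$ using independent randomness. Label the $h$th step of $\Pi_i$ by $iN+h$, and take $t^*=(R+1)N$. Let $\Gamma_i$ be the concatenation of $\Pi_1,\dots,\Pi_i$.

Fix the random choices of the algorithm. Consider the run in which its $j$th evaluation is answered according to $f_{\Gamma_j}$. Let $x_1,\dots,x_Q$ be the points evaluated and $x_{Q+1}$ the output.

The point $x_j$ is determined by $\Gamma_{j-1}$, so it is independent of $\Pi_i$ for $i>j$. Therefore the probability that $Z(x_j)$ meets $\Pi_i$ for some $j<i\le R$ is at most $2p\binom R2\le pR^2$.

If no such meeting occurs, Lemma 1(ii) shows that this run coincides with the run on $f_{\Gamma_R}$. Its output is not $u_R$, because $u_R\in Z(u_R)\cap\Pi_R$. Averaging over the random choices of the algorithm gives $1/2\le pR^2$. ∎

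We use the following theorem of Leighton and Rao [1999]. Let $W$ be a set of at least two nodes in a graph with $N$ nodes, and suppose that $|\delta(X)|\ge\alpha|W\cap X|\,|W\setminus X|$ for all $X$. Then $\alpha/(C\log N)$ units of flow can be sent simultaneously between every two nodes of $W$, with at most one unit on each edge.

*Proof of Theorem 2. Lower bound.* By the definition of $w$, there is a set $W_0$ with $|W_0|\ge2$ such that every $X$ balancing $W_0$ has $|\delta(X)|\ge w$. Start with $W=W_0$. As long as $|W|>2|W_0|/3$ and some $X$ satisfies

$$|W\cap X|\le|W|/2,\qquad |\delta(X)|<w\,|W\cap X|/|W_0|,$$

delete $W\cap X$ from $W$.

If $|W|$ ever fell to $2|W_0|/3$ or below, the union of the sets $X$ used would balance $W_0$ and have fewer than $w$ boundary edges. So the final set has $|W|>2|W_0|/3$, and

$$|\delta(X)|\ge\frac{2w}{3|W|^2}\,|W\cap X|\,|W\setminus X|\qquad\text{for all }X. \tag{2}$$

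Take the flow supplied by the theorem of Leighton and Rao. Draw $\Pi(u,u')$ in proportion to the flow on the paths joining $u$ and $u'$, and let it be trivial if $u=u'$. For uniform endpoints, each edge is used with probability at most $C(\log N)/w$.

Applying (2) to a single vertex of $W$ gives $1/|W|\le3n/w$. Each vertex has $n$ edges, so it is visited with probability at most $Cn(\log N)/w+3n/w\le Cm^2/w$. Now apply Lemma 2.

*Upper bound.* We use the divide-and-conquer method of Llewellyn, Tovey and Trick [1989]. Maintain a set $W$ and a vertex $u\in W$ such that no evaluated vertex is better than $u$, and both ends of every edge of $\delta(W)$ have been evaluated. Initially $W=V$, and $u$ is any vertex, which we evaluate.

While $|W|\ge2$, choose $X$ balancing $W$ with $|\delta(X)|\le w$. Evaluate the ends of those edges of $\delta(X)$ that have both ends in $W$, and replace $u$ by the best of them if it is better. Then replace $W$ by whichever of $W\cap X$ and $W\setminus X$ contains $u$.

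After at most $\log_{3/2}N\le2m$ rounds, $W=\{u\}$, and no neighbor of $u$ is better than $u$. The convex hull of $u$ and its neighbors is a neighborhood of $u$ in $\Omega$. By concavity, $f\ge f(u)$ there. ∎

## 3. COUNTING VERTICES BY MEANS OF CUTS

We now prove Theorem 3(i). We attach to each vertex its vector of linear programming multipliers, and study polynomials in these multipliers. The main point is that a small cut nearly splits the space of such polynomials, in every degree.

Let $\Omega$ be nondegenerate, and let $T(v)$ be the set of constraints active at $v$. For $a\in R^n$, let $y(v,a)\in R^m$ be the unique vector supported in $T(v)$ with $\sum_jy_j(v,a)a_j=a$.

Fix generic $\gamma,\gamma'\in R^n$. Then, for each $v$, the numbers $y_j(v,\gamma)$ and $y_j(v,\gamma')$ with $j\in T(v)$ are nonzero, and their $n$ ratios are distinct. Write

$$y(v)=y(v,\gamma),\qquad D_v=|\det(a_j:j\in T(v))|,\qquad \omega(v)=\Big(D_v\prod_{j\in T(v)}y_j(v)\Big)^{-1}.$$

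For $X=V$, the next lemma is a known companion of the volume formula of Lawrence [1991].

**LEMMA 3.** *There is a point $y(e)\in R^m$ for each edge $e$ with the following property. If $X\subseteq V$, and $\psi$ is a polynomial of degree at most $n-1$ that vanishes at $y(e)$ for all $e\in\delta(X)$, then*

$$\sum_{v\in X}\omega(v)\,\psi(y(v))=0.$$

*Proof.* For any $\psi$ of degree at most $n-1$, consider the rational function

$$R_v(\theta)=\frac{\psi(y(v,\gamma-\theta\gamma'))}{\theta\,D_v\prod_{j\in T(v)}y_j(v,\gamma-\theta\gamma')}.$$

Its numerator has degree at most $n-1$, and its denominator has $n+1$ simple roots. Its residues therefore sum to zero. The residue at $\theta=0$ is $\omega(v)\psi(y(v))$.

The other roots correspond to the edges at $v$. Let $e$ be the edge with active set $T(e)=T(v)\setminus\{j\}$. Let $g_e(a)$ be the determinant whose columns are the $a_i$ with $i\in T(e)$, in increasing order of $i$, followed by $a$. By Cramer's rule,

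$$D_v\,y_j(v,a)=\operatorname{sign}(g_e(a_j))\,g_e(a).$$

The corresponding root $\theta_e$ is thus defined by $g_e(\gamma-\theta_e\gamma')=0$. At this root, $y(v,\gamma-\theta_e\gamma')$ is the unique vector supported in $T(e)$ that represents $\gamma-\theta_e\gamma'$. Call it $y(e)$. Both $\theta_e$ and $y(e)$ depend on $e$ alone. The residue of $R_v$ at $\theta_e$ is

$$-\operatorname{sign}(g_e(a_j))\,\frac{\psi(y(e))}{\theta_e\,g_e(\gamma')\prod_{i\in T(e)}y_i(e)}. \tag{3}$$

Let $v'$ be the other end of $e$, with $T(v')=T(e)\cup\{j'\}$. The linear form $g_e(a)$ is a nonzero multiple of $a^T(v'-v)$, and $a_j^T(v'-v)<0<a_{j'}^T(v'-v)$. So the residues (3) at the two ends of $e$ are opposite.

Now add all residues of $R_v$ for $v\in X$. The terms of the edges inside $X$ cancel, and those of the edges in $\delta(X)$ vanish. ∎

Let $F_k$ be the space of functions $v\mapsto\psi(y(v))$ on $V$ with $\deg\psi\le k$. For $S\subseteq V$, let $H_S(k)$ be the dimension of the restriction of $F_k$ to $S$. The monomial $\prod_{j\in T(v)}y_j$ is nonzero at the vertex $v$ only. Hence $H_S(k)=|S|$ for $k\ge n$.

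**LEMMA 4.** *For all $S,X\subseteq V$ and all $k\ge0$,*

$$H_S(k)\ \ge\ H_{S\cap X}(k)+H_{S\setminus X}(k)-|\delta(X)|. \tag{4}$$

*Proof.* We may assume $k\le n-1$. We claim that $F_k$ is the orthogonal complement of $F_{n-1-k}$ under the nonsingular bilinear form $\sum_v\omega(v)\phi(v)\phi'(v)$.

The two spaces are orthogonal by Lemma 3 with $X=V$. It remains to show that their dimensions add up to at least $N$. We order the vertices by a linear objective, a standard device in the theory of face numbers (see McMullen [1970]).

Let $I(v)=\{j\in T(v):y_j(v)<0\}$. On the face where the constraints of $I(v)$ are active, $v$ is the only maximizer of $\gamma^Tx$. Thus $\prod_{j\in I(v)}y_j$ is nonzero at $v$ and vanishes at every other vertex $u$ with $\gamma^Tu\ge\gamma^Tv$. These $N$ functions are linearly independent, so

$$\dim F_k\ge\#\{v:|I(v)|\le k\}.$$

The same argument with $T(v)\setminus I(v)$ and minimizers gives $\dim F_{n-1-k}\ge\#\{v:|I(v)|\ge k+1\}$. This proves the claim.

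The polynomials of degree at most $k$ that vanish at $y(e)$ for all $e\in\delta(X)$ define a subspace $U\subseteq F_k$ of codimension at most $|\delta(X)|$. For $\phi\in U$, consider the function that equals $\phi$ on $X$ and zero elsewhere. It is orthogonal to $F_{n-1-k}$ by Lemma 3, so it belongs to $F_k$.

Consequently, the kernel of the restriction map from $F_k|_S$ onto $F_k|_{S\setminus X}$ contains a copy of $U|_{S\cap X}$. The latter has dimension at least $H_{S\cap X}(k)-|\delta(X)|$. ∎

We need two bounds on the growth of $H_S$. Products of pairs from $F_k$ span $F_{2k}$, so

$$H_S(2k)\le H_S(k)^2. \tag{5}$$

Also, $H_S$ is the Hilbert function of the homogeneous coordinate ring of the points $(1:y(v))$, $v\in S$. The theorem of Macaulay [1927], which Stanley [1975] applied to face numbers, gives

$$H_S(k)\le\binom{k+d}{d}\ \Longrightarrow\ H_S(k')\le\binom{k'+d}{d}\qquad(1\le k\le k'). \tag{6}$$

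*Proof of Theorem 3(i).* Put $J=\lceil\log\log(4+m/\ell)\rceil$. Since $m\ge3$ and $\ell\ge2$, we have $4+m/\ell\le2m\le2^{\ell+1}$. Hence $2^{J-1}<\ell+1$, so $2^J\le2\ell$. Define

$$d_i=\lceil\ell/2^i\rceil,\qquad k_i=\ell\,2^{2^i}.$$

For $0\le i\le J$ we have $d_i\le\ell\le2^id_i\le3\ell$. Therefore

$$\binom{k_i+d_i}{d_i}\ge(k_i/d_i)^{d_i}\ge2^\ell, \tag{7}$$

$$\binom{k_{i+1}+d_i}{d_i}\le(8k_{i+1}/d_i)^{d_i}\le2^{(3+i+2^{i+1})d_i}\le2^{15\ell}. \tag{8}$$

Consider the sequence of degrees

$$d_J,\ d_{J-1},\ \dots,\ d_0=\ell,\ k_0=2\ell,\ k_1,\ \dots,\ k_J .$$

For consecutive terms $k,k'$ and every $S\subseteq V$,

$$H_S(k)\le2^\ell\ \Longrightarrow\ H_S(k')\le2^{15\ell}. \tag{9}$$

Up to $k_0$ this follows from (5), because $k'\le2k$. From $k_0$ on, it follows from (6), (7) and (8).

We claim that consecutive terms also satisfy

$$H_V(k')\le2^{16\ell}H_V(k). \tag{10}$$

The theorem follows from (10). Since $n\le m\le k_J$, we have $H_V(k_J)=N$. Also, by (8), $H_V(d_J)\le\binom{m+d_J}{d_J}\le2^{15\ell}$. There are $2J+1$ steps, so

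$$\log N\le15\ell+16\ell(2J+1)\le32\ell(J+1)\le96\,\Lambda(m,\ell).$$

To prove (10), choose $W\subseteq V$ with $|W|=H_W(k')=H_V(k')$. Then $H_S(k')=|S|$ for every $S\subseteq W$. Put $M=2^{15\ell}+1$, so that $3M\le2^{16\ell}$. If $|W|<3M$, then (10) is clear.

Otherwise, start from $W$ and repeatedly split any part of size at least $3M$ by a balancing set with at most $w$ boundary edges. We finish with some number $r$ of parts, after $r-1$ splits, and each part $S$ has $M\le|S|<3M$. By (9), each part has $H_S(k)\ge2^\ell+1\ge w+1$. Applying (4) to every split gives

$$H_V(k)\ge H_W(k)\ge r(w+1)-(r-1)w\ge r>|W|/(3M).$$

This proves (10). ∎

## 4. CONSTRUCTION OF EASY POLYTOPES

We now prove Theorem 3(ii). The vertices of our polytope will form nested clusters, indexed at each level by the words of an error-correcting code. Distinct words agree in few places, and this keeps the number of edges between clusters small.

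The codes come from random sparse parity checks, as in Gallager [1962], together with the pigeonhole argument of Siegel's lemma.

**LEMMA 5.** *Let $t$ be a positive multiple of 4, let $R\ge2$ and $r\ge2^{64R^2}$ be integers, and put $q=Rt$. There is an affine subspace $K\subseteq R^q$ that contains at least $r^{t/8}$ points of $\{1,\dots,r\}^q$, and in which distinct points agree in fewer than $t$ coordinates.*

*Proof.* Take a prime $p$ with $2^{4R}<p<2^{4R+1}$, and put $\Delta=\lceil8R\ln p\rceil$. Then $\Delta p\le2^{8R}$.

Form a random integer matrix with $q$ columns and $q-t/2$ rows. Each row is a sum of $\Delta$ terms, and each term is a uniform element of $\{0,\dots,p-1\}$ times a uniform unit vector. All choices are independent.

The *weight* of a vector modulo $p$ is its number of nonzero entries. A row annihilates a fixed vector of weight at least $t/8$ with probability at most $(1-1/(8R))^\Delta+1/p\le2/p$. The expected number of null vectors with weight between $t/8$ and $q-t$ is therefore at most

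$$2^qp^{q-t}(2/p)^{q-t/2}\le(2^{4R}/p)^{t/2}<1.$$

Fix a matrix with no such null vector.

Since $t/4\le q-t$, the null vectors of weight below $t/8$ form a subspace. Any coordinate used by this subspace is nonzero in at least half of its elements, so at most $t/4$ coordinates are used. Append a unit row for each of them. The matrix now has at most $q-t/4$ rows, and any $q-t$ of its columns are independent modulo $p$, hence over the reals. So distinct real vectors with the same image agree in fewer than $t$ coordinates.

Each row takes at most $2^{8R}r$ values on $\{1,\dots,r\}^q$. Some image is therefore shared by at least

$$r^q/(2^{8R}r)^{q-t/4}\ge r^{t/4}2^{-8R^2t}\ge r^{t/8}$$

of these points. Let $K$ be its real preimage. ∎

**LEMMA 6.** *Let $L$ and $s$ be positive integers and $B=2^{2L+7}$. There is a nondegenerate polytope with at most $4^Bs$ constraints and at least $2^{LBs/4}$ vertices, whose vertices can be ordered so that at most $2^{18Bs}$ edges leave any initial segment. In particular, its width is at most $2^{18Bs}$.*

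*Proof. Step 1: The codes.* For $j=1,\dots,L$, put

$$q=2^{L+2}s,\qquad t_j=2^{j+1}s,\qquad r_j=2^{B/2^j}.$$

Then $2\le q/t_j\le2^L$ and $\log r_j\ge64(q/t_j)^2$. Moreover,

$$r_j^{t_j}=2^{2Bs},\qquad r_{j+1}\cdots r_L\le r_j,\qquad r_1\cdots r_L\le2^B,\qquad qL\le Bs. \tag{11}$$

Let $K_j\subseteq R^q$ be given by Lemma 5 for $t_j$ and $r_j$. Any $t_j$ coordinates determine a point of $K_j$, so $\dim K_j\le t_j$.

Call a point of $K_j\cap[0,r_j+1]^q$ *special* if at least $t_j$ of its coordinates are integers. There are finitely many special points. For each $j$, surround them by pairwise disjoint open balls of radius at most $1/2$. By compactness, there is an $\varepsilon\in(0,1/2)$ with the following property for every $j$:

(a) A point of $K_j\cap[0,r_j+1]^q$ that lies in none of these balls has fewer than $t_j$ coordinates within $\varepsilon$ of an integer.

*Step 2: A piecewise linear function.* For integers $a$, consider the tangents and secants of the parabola $\zeta^2$:

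$$\tau_a(\zeta)=2a\zeta-a^2,\qquad \sigma_a(\zeta)=(2a+1)\zeta-a(a+1).$$

They satisfy

$$\sigma_a-\tau_a=\zeta-a,\qquad \sigma_{a-1}-\tau_a=a-\zeta,\qquad \sigma_a-\sigma_{a-1}=2(\zeta-a). \tag{12}$$

On the box $\prod_{j=1}^L[0,r_j+1]$, with variables $\zeta_1,\dots,\zeta_L$, put $\varphi_{L+1}=1$. For $j=L,\dots,1$, define

$$\varphi_j=\max\Big\{\max_{0\le a\le r_j}\sigma_a(\zeta_j),\ \max_{1\le a\le r_j}\tau_a(\zeta_j)+\varepsilon_j\varphi_{j+1}\Big\},$$

where $\varepsilon_j>0$ is so small that $\varepsilon_j\varphi_{j+1}\le\varepsilon$ on the box. All $\varphi_j$ are nonnegative there.

Expanding the recursion writes $\varphi_1$ as the maximum of at most $3^Lr_1\cdots r_L\le3^L2^B$ affine *pieces*. A piece either selects tangents at levels $1,\dots,j-1$ and ends with a secant at level $j$, or is *full* and selects tangents at all $L$ levels.

If a piece attains $\varphi_1$ at a point, then each of its selections attains the corresponding maximum. From (12) we obtain:

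(b) At such a point, a tangent $\tau_a$ selected at level $j$ has $|\zeta_j-a|\le\varepsilon$, and a secant $\sigma_a$ selected at level $j$ has $a\le\zeta_j\le a+1$.

At an integer $a$, all the tangents and secants are at most $a^2=\tau_a(a)$. Hence:

(c) The full piece with indices $a_1,\dots,a_L$ attains $\varphi_1$ at the point $(a_1,\dots,a_L)$.

*Step 3: The polytope.* Let $\Omega_0$ consist of the points $(z^1,\dots,z^L,\xi)$ of $K_1\times\dots\times K_L\times R^q$ that satisfy the following group of constraints for each $i=1,\dots,q$:

- $0\le z_i^j\le r_j+1$ for $j=1,\dots,L$;
- $\xi_i\ge g(z_i^1,\dots,z_i^L)$ for every piece $g$;
- $\xi_i\le1+\max\varphi_1$.

This polytope has full dimension in its affine space. It has at most $q(3^L2^B+2L+1)\le4^Bs$ constraints.

Choose a point of $K_j\cap\{1,\dots,r_j\}^q$ for each $j$. This specifies a full piece in each group. By (c), these $q$ constraints are active together on a nonempty face. By (b), different choices give disjoint faces. So $\Omega_0$ has at least $\prod_jr_j^{t_j/8}=2^{LBs/4}$ vertices.

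Relax the constraints by sufficiently small generic amounts, and call the resulting nondegenerate polytope $\Omega$. As in the usual perturbation argument of linear programming, the basis at each vertex $v$ of $\Omega$ defines a vertex $\pi(v)$ of $\Omega_0$, and $\pi$ is onto. Thus $N\ge2^{LBs/4}$.

An edge $uv$ of $\Omega$ is determined by its active constraints. The corresponding constraints of $\Omega_0$ are active on the whole segment $[\pi(u),\pi(v)]$.

*Step 4: The ordering.* A *node of depth $j$*, for $0\le j\le L$, is a sequence of special points of $K_1,\dots,K_j$. Its *region* consists of the points of $\Omega_0$ for which $z^1,\dots,z^j$ lie in the corresponding balls. The nodes form a tree. Regions are convex and open in $\Omega_0$, and the children of a node have disjoint regions inside its own.

Order $V$ so that, for each region, the vertices mapped into it by $\pi$ are consecutive. Assign each edge $uv$ to the deepest node whose region contains both $\pi(u)$ and $\pi(v)$.

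If an edge leaves an initial segment with last vertex $v^*$, then the region of its node contains $\pi(v^*)$. At most $L+1\le2^{Bs}$ nodes have this property. It therefore suffices to show that at most $2^{17Bs}$ edges are assigned to any one node.

*Step 5: The count.* Fix a node of depth $j-1<L$, and let $uv$ be an edge assigned to it. The segment $[\pi(u),\pi(v)]$ lies in the region of the node, but not in the region of any one child. Being connected, it contains a point $x$ in the region of no child.

Call $i$ *exceptional* if the coordinate $z_i^j$ of $x$ is within $\varepsilon$ of an integer. By (a), fewer than $t_j$ indices are exceptional. Round the $z$-coordinates of $x$ to the nearest integers, rounding halves up, and record the following data.

1. The rounded vectors $z^1,\dots,z^{j-1}$. Since the node is fixed, there are at most $2^{qL}$ possibilities.
2. The rounded vector $z^j$. It is determined by membership in $q(r_j+1)$ halfspaces of a space of dimension at most $t_j$. The usual bound for hyperplane arrangements gives at most $\sum_{h\le t_j}\binom{q(r_j+1)}{h}\le(2^{L+3}r_j)^{t_j}$ possibilities.
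3. The set of exceptional indices. There are at most $2^q$ possibilities.
4. The rounded values $z_i^{j+1},\dots,z_i^L$ for exceptional $i$. By (11), there are at most $(2^Lr_j)^{t_j}$ possibilities.

Consider a piece whose constraint in group $i$ is active at $x$. By (b), its tangent indices are the rounded coordinates. Its secant index, if it has one, is the rounded coordinate or one less. If $i$ is not exceptional, the piece ends with a secant at level $j$ or earlier.

The record therefore leaves at most $2L+1$ candidate pieces in each group. Including the $2L+1$ bounds in each group, it specifies at most $(4L+2)q$ constraints, among which are all those active on $uv$. By (11) and $t_j\le q$, the number of edges assigned to the node is at most

$$2^{qL}\,(2^{L+3}r_j)^{t_j}\,2^q\,(2^Lr_j)^{t_j}\,2^{(4L+2)q}\le2^{4Bs+(7L+6)q}\le2^{17Bs}.$$

For a node of depth $L$, take $x=\pi(u)$ and record all of $z^1,\dots,z^L$ as in item 1. This gives at most $2^{qL+(4L+2)q}\le2^{17Bs}$ edges.

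Finally, every $W$ with $|W|\ge2$ is balanced by an initial segment of the order. ∎

*Proof of Theorem 3(ii). Case 1:* $\log(m/\ell)\ge18\cdot2^9$. Take the largest $L$ with $18B\le\log(m/\ell)$, and put $s=\lfloor\ell/(18B)\rfloor$. Then $s\ge1$, because $\ell\ge\log m$.

The polytope of Lemma 6 has at most $4^Bs\le(m/\ell)\ell=m$ constraints and width at most $2^\ell$. It also has $\log N\ge LBs/4\ge L\ell/144$. By the maximality of $L$, we have $L\ge c\log\log(4+m/\ell)$.

*Case 2:* $\log(m/\ell)<18\cdot2^9$. Now $\Lambda(m,\ell)\le C\ell$. The cube of dimension $\lfloor\ell/2\rfloor$ has at most $m$ constraints, at most $2^\ell$ edges, and $\log N\ge\ell/4$. ∎

*Remark.* Theorem 3 also holds, with other constants, for the treewidth $\mathrm{tw}$ of the graph of $\Omega$. For any $W$, one can delete at most $\mathrm{tw}+1$ vertices so that each remaining component contains at most half of $W$. Grouping these components and the deleted vertices gives $w\le n(\mathrm{tw}+1)$. In the other direction, the ordering in Lemma 6 gives $\mathrm{tw}\le2^{18Bs}$. Thus a simple polytope with $m$ facets has at most $(m+\mathrm{tw})^{C\log\log m}$ vertices, and the order of this exponent cannot be reduced.

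## 5. CONSTRUCTION OF TEST PROBLEMS IN THE UNIT HYPERCUBE

Kalantari's scheme is simplest for feasible regions in the unit hypercube that have 0–1 vertices. For such regions our paths can be described directly. Degeneracy is allowed, and the number of constraints plays no role.

**THEOREM 4.** *If $\Omega\subseteq[0,1]^n$ contains $N_0\ge1$ points of $\{0,1\}^n$, then*

$$E(\Omega)\ge\tfrac13\,N_0^{1/(4\log(n+1))}-2,$$

*even for strictly concave functions with exactly one local minimum.*

*Proof.* Let $k$ be the largest size of a set of coordinates on which the 0–1 points of $\Omega$ take all possible patterns. The lemma of Sauer [1972] states that $N_0\le\sum_{i\le k}\binom ni$, so $N_0\le(n+1)^k$. Put $r=\lfloor k/2\rfloor$.

*Step 1.* Select two disjoint groups of $r$ coordinates from such a set. For $\sigma\in\{0,1\}^r$, let $R_\sigma$ be the face of $\Omega$ on which the first group equals $\sigma$. Let $S_\sigma$ be the face on which the second group equals $\sigma$. The faces within each family are disjoint, and every $R_\sigma$ meets every $S_{\sigma'}$.

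*Step 2.* Choose a vertex $u_\sigma$ of $R_\sigma\cap S_\sigma$, and let $W$ be the set of these vertices. Join $u_\sigma$ to $u_{\sigma'}$ by a simple path in $R_\sigma\cup S_{\sigma'}$.

*Step 3.* Concatenate random paths of this kind as in Lemma 2, and take the objective $f_\Gamma$ of Lemma 1.

For uniform $\sigma$ and $\sigma'$, a given vertex lies on the path with probability at most $2^{1-r}$. Lemma 2 gives $E(\Omega)\ge2^{r/2-1}-2\ge\tfrac132^{k/4}-2$. ∎

## 6. CONCLUSION

On a nondegenerate polytope, a large number of vertices is by itself enough to make black-box concave minimization difficult, even with a single local minimum. For $m\ge16$ and a budget of $Q$ evaluations with $m^3\le Q\le2^m$, the largest nondegenerate polytopes with at most $m$ constraints on which that budget suffices have

$$Q^{\Theta(\log\log(4+m/\log Q))}$$

vertices.

These results count evaluations only. They do not bound the other work of the algorithm in Theorem 2, and the difficult objectives, like Kalantari's, may be ill-conditioned. We leave open whether Theorem 1(i) holds for degenerate polytopes.
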